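\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Scalable Curvature Estimates:\\
Sampling, Reshuffling and Bounded Memory\\ Cannot Beat Katyusha for Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned stochastic methods often outperform first-order methods on ill-conditioned linear classification problems. Frangella, Rathore, Zhao and Udell hypothesized that, in the worst case, they still cannot improve much on the roughly $\sqrt{n\kappa}$ data accesses of Katyusha, where $n$ is the number of examples and $\kappa$ the condition number. Oracle lower bounds cannot decide this for linear models, because $n$ queries reveal the whole data set.

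We prove the hypothesis for algorithms with bounded memory, when $\kappa/n$ is at most a small power of $n$. The algorithm sees raw examples and has unlimited computation. It may combine uniform minibatches, passes in storage order and freshly reshuffled passes. Its memory is a small power of $n$, enough to hold a full Hessian or any object of fixed polynomial size in the dimension. Every such algorithm needs $\Omega(\sqrt{n\kappa/\log n})$ accesses for $l^2$-regularized logistic regression. For the squared hinge loss it needs $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ accesses at high accuracy, which matches Katyusha up to a constant factor. Both results follow from a new lower bound for pointer chasing: following $T$ pointers takes $\Omega(T)$ epochs, for $T$ polynomially large, even if the data are resampled or reshuffled in every epoch.
\end{abstract}

\section{Introduction}
When a data set is too large for working memory, reading it is a main cost of training. Variance reduction \citep{jz} and acceleration have lowered this cost considerably. With $n$ examples and condition number $\kappa$, Katyusha \citep{katyusha} reaches accuracy $\epsilon$ after $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ accesses. Under weak regularization, however, this is still about $\sqrt{\kappa/n}$ epochs.

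Can curvature information remove that factor? For ridge regression it can, since one pass accumulates the Hessian and the normal equations give the solution. The PROMISE methods of \citet{promise} show that cheap curvature estimates also work well for logistic regression, and their analysis gives a condition-number-free rate near the optimum. The extended version of that paper raises the global question. Its authors note that running Katyusha and then SketchySVRG saves a logarithmic factor. They hypothesize that, without further assumptions, no stochastic second-order method does significantly better.

Oracle complexity cannot settle this for the linear models on which such methods are used. One gradient of a logistic loss reveals the example, so no oracle lower bound exceeds $n$. A practical method is limited instead by what it can remember. To turn this limitation into a theorem, one must allow both kinds of access that variance reduction needs: exact full passes, and about $n$ fresh random samples per epoch. Lower bounds for fixed-order streams exclude the second kind, and lower bounds for random samples exclude the first. Neither applies to Katyusha or PROMISE.

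In this paper we prove a lower bound in a model that allows both, and also allows random reshuffling. For logistic regression the bound matches Katyusha up to a factor $O(\log^{3/2}n)$. For the squared hinge loss it matches up to a constant. The hard data sets have $n\gg p$, where $p$ is the dimension, so they lie in the regime most favorable to Newton-type methods.

The main tool is an operation we call \emph{alignment}. Random access destroys the fixed partition of the input on which communication lower bounds depend. We show that, on a hidden part of the data, the random order can be replaced by a fixed one without the algorithm noticing. This restores a fixed partition for all epochs at once.

\subsection{The model}
We study the problem
\begin{equation}\tag{FSM}\label{eq:fsm}
\underset{w\in\R^p}{\text{minimize}}\quad F(w)=\frac1n\sum_{i=1}^n\phi(a_i^Tw)+\frac\nu2\|w\|^2,\qquad \|a_i\|\le1.
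\end{equation}
The class label is absorbed into the sign of $a_i$. The loss is either logistic, $\phi(s)=\ln(1+e^{-s})$, or the squared hinge, $\phi(s)=\frac12(1-s)_+^2$. We put $\kappa=1/\nu$. On our data sets this equals the usual $L_{\max}/\nu$ up to a constant factor.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Meta-algorithm.} Keep a state of $S$ bits, and repeatedly choose one operation.
\begin{itemize}
\item \emph{Minibatch} of any size $1\le b\le n/8$, at cost $b$. Receive a uniformly random set of $b$ examples all at once, and update the state.
\item \emph{Ordered pass}, at cost $n$. Receive the examples in storage order, updating the state after each.
\item \emph{Reshuffled pass}, at cost $n$. Do the same in a fresh uniformly random order.
\item \emph{Stop}, and output a vector $\hat w$.
\end{itemize}
\end{minipage}}
\end{center}

Examples arrive exactly, with their indices. Choices, updates and the output are arbitrary functions of the state, the examples currently being received, and a read-only random seed. Minibatches and orders are independent of the seed, and are remembered only through the state.

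With numbers stored to finite precision, this model contains SGD, SVRG, Katyusha, L-BFGS, Newton's method, Subsampled Newton, SketchySVRG and SketchyKatyusha. It does not allow looking up an example at a chosen index, nor the $n$-entry table of SAGA.

\paragraph{Contributions.}
\begin{enumerate}
\item We show that pointer chasing of depth $\Theta(T)$ needs $\Omega(T)$ epochs in this model, when $S$ and $T$ are at most small powers of $n$ (Theorem~\ref{thm:pc}). This is optimal.
\item We show that logistic regression needs $\Omega(\sqrt{n\kappa/\log n})$ accesses, even to find the minimizer to five percent relative error (Theorem~\ref{thm:log}).
\item We show that the squared hinge loss needs $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ accesses (Theorem~\ref{thm:svm}).
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:data} constructs data sets whose solutions encode a hidden path. Section~\ref{sec:alg} converts algorithms into communication protocols. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:theory} states and proves the lower bounds, with one proof deferred to Appendix~\ref{app}.

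\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and $s_+=\max\{s,0\}$. Norms are Euclidean, $w_\star$ minimizes \eqref{eq:fsm}, and $\TV$ is total variation distance. Information is measured in nats. The letters $c,c_0,c_1,\dots$ denote positive absolute constants.

\section{Hard data sets}\label{sec:data}
Our data sets contain one example for each edge of a layered graph. At the optimum only the edges of one path exert an appreciable force, and each passes that force to the next layer.

\subsection{Mathematical formulation}
Fix $T\ge1$, and put $D=3T$ and $m=\lfloor n/(2D)\rfloor$. Let $\pi=(\pi_1,\dots,\pi_D)$ be independent uniformly random permutations of $[m]$. \emph{Layer} $t$ consists of the edges $(t,u)$ with $u\in[m]$. This edge leads from vertex $u$ at depth $t-1$ to its \emph{value} $\pi_t(u)$ at depth $t$. The edges form $m$ disjoint paths. The \emph{true path} is
\[
v_0=1,\qquad v_t=\pi_t(v_{t-1}).
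\]
Layers $3s-2$, $3s-1$ and $3s$ make up \emph{stage} $s$, and have \emph{colors} $2$, $3$ and $1$ respectively.

We rescale by $x=w/3$, $\hat a_i=3a_i$ and $\lambda=9n/\kappa$, so that
\[
G(x):=nF(3x)=\sum_{i=1}^n\phi(\hat a_i^Tx)+\frac\lambda2\|x\|^2 .
\]
Given $\eta\in(0,1/5]$, let $q=\lceil4\eta^{-2}\ln m\rceil$. Fix unit vectors $\psi_1,\dots,\psi_m\in\R^q$ with $|\psi_u^T\psi_v|\le\eta$ for $u\ne v$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Write $x=(\omega,x_0,\dots,x_D)$ with $\omega\in\R$ and $x_t\in\R^q$, so $p=(D+1)q+1$. Given numbers $\beta_t\in[1,2]$, each edge $(t,u)$ contributes a \emph{link}, the example defined by
\[
\hat a^Tx=\beta_t\,\omega+\psi_{\pi_t(u)}^Tx_t-\psi_u^Tx_{t-1}.
\]
Its norm is at most $\sqrt6<3$. The remaining $n-Dm\ge n/2$ examples are \emph{anchors}, and do not depend on $\pi$. The storage order lists the links of colors $1$, $2$ and $3$ in turn, and then the anchors.

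Let $\hat v_t(x)$ be the smallest maximizer of $\psi_u^Tx_t$ over $u$. We say that $w=3x$ \emph{reveals the path} if $\hat v_t(x)=v_t$ for at least half of the integers $t\in(D/2,D]$.

\subsection{Approximate solutions reveal the path}
For positive numbers $\tilde\omega,h_0,\dots,h_D$, define
\[
\tilde x=(\tilde\omega,\,h_0\psi_{v_0},\dots,h_D\psi_{v_D}),\qquad f_t=\lambda\sum_{j=t}^Dh_j .
\]

\begin{lemma}[Planted solution]\label{lem:plant}
Suppose that $n\ge10$, that $\tilde\omega,h_0\ge1$, and that
\begin{gather}
-\phi'(\beta_t\tilde\omega+h_t-h_{t-1})=f_t\quad\text{for all }t\in[D],\label{eq:balance}\\
h_0f_0\le n/30,\qquad \tilde\omega\,\Big|\lambda\tilde\omega-\sum_{t=1}^D\beta_tf_t\Big|\le n/30.\label{eq:small}
\end{gather}
Then the anchors can be chosen so that the following hold for every $\pi$.
\begin{enumerate}
\item $\nabla G(\tilde x)$ is the sum of the gradients of the links off the true path.
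\item Each such link in layer $t$ has $\hat a^T\tilde x\ge\beta_t\tilde\omega-\eta(h_t+h_{t-1})$.
\item If $\|x_t-\tilde x_t\|\le h_t/3$, then $\hat v_t(x)=v_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the gradient of the regularizer and the true links. By \eqref{eq:balance}, its block $t\ge1$ is $(\lambda h_t-f_t+f_{t+1})\psi_{v_t}=0$, where $f_{D+1}=0$. Its block $0$ is $f_0\psi_1$, and its $\omega$-coordinate is $\lambda\tilde\omega-\sum_t\beta_tf_t$. These two residuals do not depend on $\pi$.

Give each residual a group of $N\ge n/5$ anchors. Let $e$ be the corresponding unit vector, so that $y=e^T\tilde x$ is $h_0$ or $\tilde\omega$. Taking $\hat a=\alpha e$ throughout the group adds $N\alpha\phi'(\alpha y)e$ to the gradient. Both losses satisfy $\phi'\le-1/3$ on $(-\infty,1/2]$. Hence, as $\alpha$ ranges over $[-\frac1{2y},\frac1{2y}]$, the coefficient takes every value in $[-\frac N{6y},\frac N{6y}]$. By \eqref{eq:small}, some $\alpha$ cancels the residual. This proves item 1.

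Item 2 holds because $u\ne v_{t-1}$ implies $\pi_t(u)\ne v_t$. For item 3, any $u\ne v_t$ satisfies $(\psi_{v_t}-\psi_u)^Tx_t\ge(1-\eta)h_t-2h_t/3>0$.
\end{proof}

\begin{proposition}[Logistic data]\label{prop:log}
Let $\phi$ be the logistic loss and $n\le\kappa\le n^2$. Suppose that
\[
T=\Big\lfloor\tfrac1{51}\sqrt{\kappa/(n\ln\kappa)}\Big\rfloor\ge10^4 .
\]
The parameters can be chosen so that $p=O((\kappa/n)^{3/2})$, $\|w_\star\|=\Theta(T^{3/2}\ln n)$, and $w$ reveals the path whenever
\[
\|w-w_\star\|\le\|w_\star\|/20\qquad\text{or}\qquad F(w)-F(w_\star)\le1/n.
\]
\end{proposition}

\begin{proof}
Put $\gamma=4\ln\kappa$, $\tilde\omega=\gamma$, $\beta_t=1$ and $\eta=1/(8D)$. Then $p=O(D^3\ln n)$, which gives the stated dimension. Define the heights backward:
\[
h_D=D\gamma,\qquad h_{t-1}=h_t+\gamma-\ln(1/f_t-1).
\]
Suppose $D\gamma\le h_j\le(2D-j)\gamma$ for all $j\ge t$. Then
\[
1/\kappa\le f_t\le4\lambda D^2\gamma\le144/289<1/2 .
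\]
So $0\le\ln(1/f_t-1)\le\gamma$, and the bounds extend to $h_{t-1}$. Thus all heights lie in $[D\gamma,2D\gamma]$, and all $f_t\le1/2$.

Condition \eqref{eq:balance} holds since $-\phi'(s)=1/(1+e^s)$. Both quantities in \eqref{eq:small} are at most $D\gamma\le\sqrt{n\ln n}$. This is below $n/30$, because the hypotheses force $n\ge10^8$.

By Lemma~\ref{lem:plant}, every link off the true path has margin at least $\gamma/2$. Hence $\|\nabla G(\tilde x)\|\le3ne^{-\gamma/2}=3n/\kappa^2$. Since $G$ is $\lambda$-strongly convex, its minimizer satisfies $\|x_\star-\tilde x\|\le1$. It follows that
\[
D^{3/2}\gamma-1\le\|x_\star\|\le3D^{3/2}\gamma .
\]
If $\|x-x_\star\|\le\|x_\star\|/20$, then $\|x-\tilde x\|\le D^{3/2}\gamma/6$. So at most $D/4$ blocks have $\|x_t-\tilde x_t\|>D\gamma/3$, and $w$ reveals the path.

If instead $\|w-w_\star\|>\|w_\star\|/20$, then strong convexity and the bound $D^2\gamma\ge\kappa/(81n)$ give
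\[
F(w)-F(w_\star)>\frac{\|w_\star\|^2}{800\kappa}\ge\frac{D^3\gamma^2}{100\kappa}\ge\frac{D\gamma}{8100\,n}\ge\frac1n .
\]
So the second condition on $w$ implies the first.
\end{proof}

The squared hinge loss vanishes beyond margin $1$. This lets the heights decay geometrically, and makes room for a longer path.

\begin{proposition}[Squared hinge data]\label{prop:svm}
Let $\phi$ be the squared hinge loss, $\kappa\ge9n$ and $0<\epsilon\le1/(4\kappa^2)$. Suppose that
\[
T=\Big\lfloor\tfrac1{108}\sqrt{\kappa/n}\,\ln(1/\epsilon)\Big\rfloor\in[1,\,n/360].
\]
The parameters can be chosen so that $p=O((\kappa/n)^{3/2}\ln n\ln(1/\epsilon))$, and $w$ reveals the path whenever $F(w)-F(w_\star)\le\epsilon$.
\end{proposition}

\begin{proof}
Here $\lambda\le1$. Define $h_{t-1}=(1+\sqrt\lambda)h_t+f_t$ backward from $h_D>0$. The recursion is homogeneous, so we may scale it to have $h_0=1$. Summing a geometric series gives $f_t\le2\sqrt\lambda\,h_t$. Therefore
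\[
h_{t-1}\le(1+3\sqrt\lambda)h_t\le4h_t,\qquad h_t^2\ge e^{-6\sqrt\lambda D}\ge\sqrt\epsilon\ge2\kappa\epsilon .
\]
Put $\tilde\omega=1$, $\beta_t=1+\sqrt\lambda\,h_t$ and $\eta=\sqrt\lambda/5$, which gives the stated dimension. The true link in layer $t$ has margin $1-f_t$, so \eqref{eq:balance} holds. Both quantities in \eqref{eq:small} are at most $4D\le n/30$.

Every other link has margin at least $\beta_t-5\eta h_t=1$, and so has zero gradient. Thus $\tilde x$ minimizes $G$. If $F(w)-F(w_\star)\le\epsilon$, then $\|x-\tilde x\|^2\le2\kappa\epsilon/9\le h_t^2/9$ for all $t$, and every $\hat v_t(x)$ is correct.
\end{proof}

\section{Algorithms as protocols}\label{sec:alg}
All three kinds of access can be expressed in one communication game. Colors describe the storage order, and random labels describe sampling and reshuffling.

\subsection{The game}
\begin{definition}[Protocol]
A \emph{protocol} has $K$ rounds. In each round, every edge receives a fresh independent uniform \emph{label} in $[3]$. Players $1,2,3$ then write $S$ bits each, in that order, on a public board. The message of player $j$ is a fixed function of the board, the current labels, and the values of the edges that have color $j$ or label $j$. Only the board survives to the next round.

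A protocol is \emph{simple} if each round is of one of two types, determined by the board at its start. In the first type, each message depends only on the board and the edges of the speaker's color. In the second, players $2$ and $3$ write fixed strings.
\end{definition}

\subsection{Simulation}
\begin{lemma}\label{lem:sim}
On the data sets of Section~\ref{sec:data}, an instance of the Meta-algorithm with cost at most $Q$ is simulated by a mixture of protocols with $K=\lfloor10Q/n\rfloor+1$ rounds. The simulation fails with probability at most $Ke^{-n/72}$. Each protocol computes $\hat w$ from its final board. If the algorithm never reshuffles, the protocols are simple.
\end{lemma}

\begin{proof}
The messages are states of the algorithm. Public coins supply its seed and, in each round, uniform labels for the anchors and a uniform priority order on all examples. List the examples by label, breaking ties by priority. By symmetry, this list is a uniformly random ordering.

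An ordered pass takes one round. Player $j$ processes the links of color $j$, and player $3$ also processes the anchors. A reshuffled pass takes one round, in which player $j$ processes the part of the list with label $j$.

Consecutive minibatches are served by player $1$ alone, within one round, for as long as their total size is at most $n/4$. To produce a batch, he uses the coins to draw, from the correct law, its intersection with the examples already used in this round. He completes it with the next unused entries of the list. This yields independent uniform batches. It can fail only if fewer than $n/4$ examples have label $1$, which has probability at most $e^{-n/72}$ by Hoeffding's inequality.

There are at most $Q/n$ passes. At most $Q/n+1$ minibatch rounds end because the algorithm starts a pass or stops. Every other minibatch round costs more than $n/8$, so there are at most $8Q/n$ of them. Fixing the coins gives the protocols of the mixture.
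\end{proof}

\section{Related work}\label{sec:related}
\paragraph{Second-order and preconditioned methods.}
Subsampled and sketched Newton methods \citep{rm,pw} have been combined with variance reduction by \citet{svrn} and \citet{promise}. These combinations are condition-number-free on quadratics and near the optimum. For least squares, \citet{akk} replace $n$ by $p$ under the square root of the accelerated rate. For logistic regression, \citet{ball} obtain a global bound of $\widetilde O(\|w_\star\|^{2/3})$ Newton steps when $\|a_i\|\le1$.

\paragraph{Oracle lower bounds.}
\citet{ws} show that Katyusha's rate is optimal for gradient and proximal oracles. Their components have high rank, and their dimension far exceeds $n$. \citet{as} treat Hessian oracles for algorithms with a restricted form of update. Their instances are quadratic, and so are solved in one pass by an algorithm that can store the Hessian. More recently, \citet{tk} and \citet{zclz} study optimal second-order oracle complexity for finite sums with Lipschitz Hessians. For a linear model, no bound that relies on oracle access alone can exceed $n$.

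\paragraph{Lower bounds with limited memory.}
The bounds of \citet{dks} and \citet{ssv} for linear prediction concern memory below $p^2$, which excludes a stored Hessian. \citet{andoni} study support vector machines in one pass. \citet{akz} show that $r$ ordered passes over a planar linear program need roughly $n^{1/(2r)}$ memory, a bound that is informative for at most logarithmically many passes. In the pure sampling model, time--space tradeoffs are known for several functions \citep{cmvw,rz,dinur}. Typical examples, such as parity, become trivial once a single exact pass is allowed.

\paragraph{Pointer chasing.}
For a fixed partition of the edges, round lower bounds are classical \citep{nw}, and \citet{an} give a version for random matchings. \citet{ccm} allow a partition that is random but drawn only once. \citet{asun} handle a constant number of epochs of independent samples for a related cycle-counting problem. \citet{vw} allow players with overlapping views, each of whom speaks once. Their bound degrades with the number of players.

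\paragraph{Relation to this work.}
Table~\ref{tab} summarizes the comparison. To our knowledge, ours are the first bounds of order $\sqrt{n\kappa}$ for a linear model that allow arbitrary computation on raw examples and cover Katyusha itself.

Several ingredients are borrowed. The chain in Section~\ref{sec:data} follows the tradition of \citet{nem}, and absorbing small inner products in a flat region of the loss is a device of \citet{ws}. Lemma~\ref{lem:spread} adapts the argument of \citet{nw}. The use of repeated copies in Appendix~\ref{app} follows \citet{vw}. What is new is the alignment argument, which turns an estimate for a single round into a lower bound for polynomially many.

\begin{table}[t]
\centering\small
\begin{tabular}{p{3.4cm}p{3.2cm}p{3.6cm}p{4.2cm}}
Work & Problem & Access & Restriction\\ \hline
\citet{ws} & general finite sums & gradient and prox & oracle access only\\
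\citet{as} & quadratic sums & gradient and Hessian & form of the update\\
\citet{dks} & linear prediction & one pass & memory $o(p^2)$\\
\citet{akz} & planar linear programs & $r$ ordered passes & memory about $n^{1/(2r)}$\\
This paper & logistic regression, squared hinge & minibatches, ordered and reshuffled passes & memory up to about $n^{1/24}$, or $n^{1/3}$ without reshuffling\\ \hline
\end{tabular}
\caption{Settings of lower bounds for finite sums and linear models.}\label{tab}
\end{table}

\section{Theory}\label{sec:theory}
We first fix the class of algorithms and develop two tools. We then state the pointer chasing theorem, deduce the optimization lower bounds from it, and finally prove it.

\subsection{Assumptions}
\begin{assm}\label{assm}
The algorithm is an instance of the Meta-algorithm with $S\ge1$ bits, and its cost never exceeds $Q$. We put $\mu=1/3$ if it never requests a reshuffled pass, and $\mu=1/24$ otherwise.
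\end{assm}
In the same way, $\mu=1/3$ for simple protocols and $\mu=1/24$ for general ones.

\subsection{Technical preliminaries}
\subsubsection{Short advice about a permutation}
\begin{lemma}\label{lem:perm}
Let $\sigma$ be a uniformly random bijection between two sets of size $N$. All functions below take values in $[0,1]$.
\begin{enumerate}
\item For any fixed $g$, \ $\E\exp\big(\sum_ug(u,\sigma u)\big)\le\exp\big(\frac5N\sum_{u,y}g(u,y)\big)$.
\item If $Z$ takes at most $e^C$ values and depends arbitrarily on $\sigma$, then for any family $(g_z)$,
\[
\E\sum_ug_Z(u,\sigma u)\le\frac5N\,\E\sum_{u,y}g_Z(u,y)+C .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Any $j$ distinct points have prescribed images with probability at most $(N-j)!/N!\le(e/N)^j$. Use $e^g\le1+(e-1)g$ and expand the product over $u$. The expectation in item 1 is then at most
\[
\prod_u\Big(1+\frac{e(e-1)}N\sum_yg(u,y)\Big),
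\]
and $e(e-1)<5$. For item 2, let $Y_z=\sum_ug_z(u,\sigma u)-\frac5N\sum_{u,y}g_z(u,y)$. Jensen's inequality and item 1 give $e^{\E Y_Z}\le\sum_z\E e^{Y_z}\le e^C$.
\end{proof}

\subsubsection{Alignment}
\begin{definition}
The three edges of a path within one stage form a \emph{segment}. A segment is \emph{aligned} in a round if its labels equal its colors, $(2,3,1)$.
\end{definition}

An aligned segment is a barrier. Players $1$ and $2$ cannot see its second edge, and player $3$ cannot see its third. The next proposition says that the segment behind a barrier can be aligned too, with little effect on the messages. In its applications, $\sigma$ and $\rho$ are the last two layers of a stage, and $\xi_2$ holds the labels of the next stage.

Let $V_0,V_1,V_2$ be sets of size $N$. Let $\sigma:V_0\to V_1$ and $\rho:V_1\to V_2$ be independent uniform bijections. Let $Z$ take at most $e^C$ values, where $C\ge1$, and depend arbitrarily on them. Consider labels $\xi_0\in[3]^{V_0}$, $\xi_1\in[3]^{V_1}$ and $\xi_2\in([3]^3)^{V_2}$. For each value $z$ and each $u\in V_0$, let $M$ and $M'$ be messages from alphabets of size at most $e^C$, such that:
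\begin{itemize}
\item[(i)] $M$ is a function of $z$, $u$, the labels, $\rho$, and the restriction of $\sigma$ to $\{\xi_0\ne3\}$;
\item[(ii)] $M'$ is a function of $z$, $u$, the labels, $M$, $\sigma$, and the restriction of $\rho$ to $\{\xi_1\ne1\}$.
\end{itemize}
For fixed $(Z,\sigma,\rho)$ and $u$, draw the labels independently and uniformly, except that $\xi_0(u)=3$ and $\xi_1(\sigma u)=1$. Let $\Delta_u$ be the total variation distance by which the law of $(M,M')$ changes if we also set $\xi_2(\rho\sigma u)=(2,3,1)$.

\begin{proposition}[Aligning one more segment]\label{prop:align}
In this setting,
\[
\frac1N\sum_{u\in V_0}\E\Delta_u\le\delta(N):=c_0\,(C^3/N)^{1/7}.
\]
Suppose that, for each $z$, either $M'$ is constant or $(M,M')$ does not depend on the labels. Then the same holds with $\delta(N):=c_0\,(C/N)^{1/2}$.
\end{proposition}

The proof is in Appendix~\ref{app}. The distance $\Delta_u$ is measured with $\sigma$ and $\rho$ fixed, so the change is invisible even to an observer who knows all the data. This is why the proposition can be applied in every round with errors that only add.

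\subsection{Pointer chasing with sampling and reshuffling}
\begin{theorem}\label{thm:pc}
Suppose $K\le T/600$ and $mT\ge c_1(ST^6)^{1/\mu}$. For every $K$-round protocol and every $t\in(D/2,D]$, any guess computed from the final board equals $v_t$ with probability at most $1/10$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. The order of the bound is optimal, since $T+1$ ordered passes follow the whole path with $O(\log n)$ bits.

\subsection{Logistic regression and the squared hinge loss}
In both theorems below, $c$ is a sufficiently small absolute constant. Probabilities are over the data set and the run of the algorithm.

\begin{theorem}[Logistic regression]\label{thm:log}
Let Assumption~\ref{assm} hold. Suppose that $n\ge2$ and
\[
n\ln n\le c\kappa,\qquad S\,(\kappa/n)^3\le c\,n^\mu,\qquad Q\le c\sqrt{n\kappa/\ln n}.
\]
On the data of Proposition~\ref{prop:log}, which have dimension $p=O((\kappa/n)^{3/2})$, with probability at least $3/4$,
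\[
\|\hat w-w_\star\|>\|w_\star\|/20\qquad\text{and}\qquad F(\hat w)-F(w_\star)>1/n .
\]
\end{theorem}

\begin{theorem}[Squared hinge loss]\label{thm:svm}
Let Assumption~\ref{assm} hold. Suppose that $0<\epsilon\le1/(4\kappa^2)$ and
\[
n\le c\kappa,\qquad S\,(\kappa/n)^3\ln^6(1/\epsilon)\le c\,n^\mu,\qquad Q\le c\sqrt{n\kappa}\,\ln(1/\epsilon).
\]
On the data of Proposition~\ref{prop:svm}, $F(\hat w)-F(w_\star)>\epsilon$ with probability at least $3/4$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:log} and~\ref{thm:svm}]
Take $T$ from the relevant proposition. For small $c$, the conditions on $\kappa$ and $S$ imply the hypotheses of that proposition. They also give $T\ge10^4$ and $ST^6\le cn^\mu$. Since $mT\ge n/12$, we obtain $mT\ge c_1(ST^6)^{1/\mu}$. The condition on $Q$ gives $K=\lfloor10Q/n\rfloor+1\le T/600$.

Apply Theorem~\ref{thm:pc} to each protocol of Lemma~\ref{lem:sim}, with the guesses $\hat v_t(\hat w/3)$. The expected fraction of correct guesses among $t\in(D/2,D]$ is at most $1/10$. By Markov's inequality, the algorithm reveals the path with probability at most $1/5+Ke^{-n/72}\le1/4$. Propositions~\ref{prop:log} and~\ref{prop:svm} finish the proof.
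\end{proof}

\paragraph{Tightness.}
For convex $L$-smooth components and a $\nu$-strongly convex regularizer, Katyusha reduces the expected suboptimality from $\epsilon_0$ to $\epsilon$ using $O((n+\sqrt{nL/\nu})\log(\epsilon_0/\epsilon))$ stochastic gradients \citep[Theorem~2.1]{katyusha}. It uses ordered passes and uniform samples, and stores $O(p)$ numbers. Here $L\le1$ and $\epsilon_0\le F(0)\le1$. Under the usual convention that a number occupies $O(\log(\kappa/\epsilon))$ bits, Theorem~\ref{thm:svm} is therefore tight up to a constant, and Theorem~\ref{thm:log} up to $O(\log^{3/2}n)$, whenever $S$ is large enough to hold these numbers.

Our logistic data have $\|w_\star\|=\Theta(T^{3/2}\ln n)$. So sampling and reshuffling also cannot improve the exponent in the $\widetilde O(\|w_\star\|^{2/3})$ bound of \citet{ball}.

\paragraph{How much curvature is allowed?}
Fix any $k$. For large $n$ and $\kappa/n$ below a small enough power of $n$, Theorem~\ref{thm:log} covers every algorithm with $(p\ln n)^k$ bits. This includes algorithms that store Hessians, derivative tensors of fixed order, or sketches and coresets of that size. SketchySVRG and SketchyKatyusha do not reshuffle, and need only $O(p^2)$ numbers between operations, whichever preconditioner they use. For them, the theorem applies for all large $n$ and $c^{-1}n\ln n\le\kappa\le n^{1.05}$. Ridge regression on the same data takes one pass with the same memory.

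\subsection{Proof of the pointer chasing theorem}\label{sec:proof}
We align the far part of the true path together with many decoy paths. On those paths the players then hold fixed, disjoint inputs, and a classical argument applies. It remains to show that the alignment barely changes the board.

\subsubsection{Notation}
Fix the protocol and the target depth $t^*>D/2$. Put $C=ST$. At any given moment the board takes at most $2^{3KS}\le e^C$ values. We use the second form of $\delta$ in Proposition~\ref{prop:align} for simple protocols, and the first form otherwise.

Generate the labels of round $k$ in two steps. First draw uniform \emph{base labels}. Then overwrite the labels of the true segment in stage $s$ by $\zeta_{k,s}$, where the $\zeta_{k,s}\in[3]^3$, for all $k,s\ge1$, are independent and uniform. This does not change the law of the game. Put $d_0=0$ and
\[
d_k=\min\{s>d_{k-1}:\zeta_{k,s}=(2,3,1)\}.
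\]
Then $\E d_K=27K$, so
\begin{equation}\label{eq:script}
\Prob(3d_K\ge t^*)\le81K/t^*\le0.09 .
\end{equation}
Call $(\zeta_{k,s}:k\le K,\ s\le d_k)$ the \emph{script}. It is independent of $\pi$. Given the script, the other $\zeta_{k,s}$ are still independent and uniform, so their overwriting can be omitted. From now on we fix a script with $3d_K<t^*$.

For an integer $r\le m/2$ to be chosen, consider three experiments.
\begin{itemize}
\item $\sP_0$ is the real game. In round $k$, true segments $1,\dots,d_k$ follow the script.
\item $\sP_1$ also aligns, in round $k$, all true segments after stage $d_k$.
\item $\sP_2$ also aligns, in every round, all segments of $r-1$ \emph{decoy} paths. Their starting vertices are drawn once, uniformly without replacement from $[m]\setminus\{1\}$.
\end{itemize}
Distances between experiments refer to the joint law of $\pi$ and the final board.

We use the standard \emph{hybrid inequality}. Suppose two experiments share a random input and differ only in the conditional law of each round's messages, given the input and the earlier board. Then their distance is at most the sum over rounds of the expected distance between these conditional laws. The expectations may be taken in either one of the two experiments. This follows by coupling the rounds optimally until the first disagreement.

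\subsubsection{Preliminary lemmas}
\begin{lemma}[Aligning the decoys]\label{lem:decoy}
$\TV(\sP_1,\sP_2)\le rKT\,\delta(m/2)$.
\end{lemma}

\begin{proof}
Introduce the decoys one at a time. For decoy $i$, apply the hybrid inequality with expectations taken in the experiment where decoy $i$ is not aligned. Fix a round, and let $Z$ be the board before it. Given $\pi$ and the earlier decoys, the start of decoy $i$ is uniform among the unused vertices and independent of $Z$. Within this round, align its $T$ segments in order. It suffices to show that each step costs at most $\delta(m/2)$ in expectation.

Consider the step that aligns segment $s+1$, where $1\le s<T$. Condition on the vertices of the true path and of the first $i-1$ decoys, and on all layers except $3s-1$ and $3s$. Let $V_0,V_1,V_2$ be the vertices at depths $3s-2,3s-1,3s$ that avoid these $i$ paths. The two remaining layers restrict to independent uniform bijections $\sigma:V_0\to V_1$ and $\rho:V_1\to V_2$, with $N=m-i\ge m/2$.

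Let $\xi_0$ and $\xi_1$ be the labels of their edges. Let $\xi_2(y)$ be the labels of the segment of stage $s+1$ that starts at $y\in V_2$. By convexity of total variation, we may fix all other base labels of this round.

Decoy $i$ passes through a uniform vertex $u\in V_0$, independent of $(\sigma,\rho,Z)$, and $u$ determines its earlier edges. Let $M$ consist of the messages of players $1$ and $2$, and let $M'$ be the message of player $3$. Since $\sigma$ has color $3$ and $\rho$ has color $1$, conditions (i) and (ii) hold. Segment $s$ is already aligned, so the step costs $\Delta_u$, and Proposition~\ref{prop:align} applies.

For the first segment, condition on all of $\pi$ and on the earlier decoys, and let $V_2$ be the unused starting vertices. Apply the proposition with two dummy bijections, letting the messages ignore $u$, $\sigma$, $\rho$, $\xi_0$ and $\xi_1$.
\end{proof}

We next analyze $\sP_2$. Let $E_t$ be the set of $r$ vertices at depth $t$ that lie on the true path or a decoy. Let $W$ consist of $E_0$, all base labels, and the values of all edges off these $r$ paths. Then $W$ determines every $E_t$. Given $W$, the restrictions $\pi_t:E_{t-1}\to E_t$ are independent uniform bijections.

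At any moment, with $Z$ the current board, let $\cG_t$ be the $\sigma$-field generated by $W$, $Z$ and all layers other than $t$. Define
\[
e(t)=\E\sum_{y\in E_t}\Big(\Prob(v_t=y\mid\cG_t)-\frac5r\Big)_+ .
\]
For every $\cG_t$-measurable function $g:E_t\to[0,1]$, this definition gives
\begin{equation}\label{eq:spread}
\E g(v_t)\le\frac5r\,\E\sum_{y\in E_t}g(y)+e(t).
\end{equation}
Put $\bar e=15TC/r$.

\begin{lemma}[Slow progress after alignment]\label{lem:spread}
The following hold in $\sP_2$.
\begin{enumerate}
\item During round $k$ and at its end, the three color classes of layers are independent given $W$, $Z$ and $v_1,\dots,v_{3d_k-3}$.
\item After $k\ge0$ rounds, $e(t)\le5tC/r\le\bar e$ for all $t>3d_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In rounds up to $k$, the only edges on the $r$ paths whose label may differ from their color are true edges in stages before $d_k$. Hence each message is a function of $W$, the prefix $v_1,\dots,v_{3d_k-3}$, the earlier messages, and the speaker's own color class. Given $W$, prescribing the prefix and the board therefore imposes a separate constraint on each class. This proves item 1.

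For item 2, we first show that at any moment covered by item 1,
\begin{equation}\label{eq:step}
e(t)\le e(t-1)+5C/r\qquad\text{whenever }t-1\ge3d_k-2 .
\end{equation}
For $u\in E_{t-1}$, put
\[
g(u)=\sum_{y\in E_t}\Big(\Prob(\pi_t(u)=y\mid\cG_t)-\frac5r\Big)_+\in[0,1].
\]
Condition on $W$ and the other layers. Apply item 2 of Lemma~\ref{lem:perm} to the indicator of the pairs $(u,y)$ whose conditional probability exceeds $5/r$. This gives $\E\sum_ug(u)\le C$.

By item 1, the law of $\pi_t$ given $\cG_t$ depends only on $W$, $Z$, the prefix, and the other layers of the same color. None of these requires layer $t-1$ to be revealed, so $g$ is $\cG_{t-1}$-measurable. Also $v_{t-1}$ is $\cG_t$-measurable, so $e(t)=\E g(v_{t-1})$. Now \eqref{eq:spread} at depth $t-1$ yields \eqref{eq:step}.

We proceed by induction on the messages. Initially every $e(t)$ is zero. At the start of round $k$, the bound $e(t)\le5tC/r$ holds for all $t\ge t_0:=3d_k-2$, because $d_k>d_{k-1}$. Before the next message, choose $t_1\in\{t_0,t_0+1\}$ whose color is not the speaker's. The message is $\cG_{t_1}$-measurable, so it leaves $e(t_1)$ unchanged. By \eqref{eq:step}, the bound then holds for all $t\ge t_1$. Each message thus raises the threshold by at most one. After three messages, the threshold is at most $3d_k+1$.
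\end{proof}

The true path is not a uniformly random path, so the proof of Lemma~\ref{lem:decoy} does not apply to it directly. Lemma~\ref{lem:spread} supplies the missing randomness. This step is the reason for using three colors.

\begin{lemma}[Aligning the true path]\label{lem:true}
$\TV(\sP_0,\sP_1)\le K\,\TV(\sP_1,\sP_2)+KT\,(5\delta(r)+\bar e)$.
\end{lemma}

\begin{proof}
Let $\Gamma_k(\pi,z)\in[0,1]$ be the distance between the laws of the round-$k$ messages in $\sP_0$ and $\sP_1$, given $\pi$ and the earlier board $z$. The hybrid inequality gives
\[
\TV(\sP_0,\sP_1)\le\sum_k\E_{\sP_1}\Gamma_k\le K\,\TV(\sP_1,\sP_2)+\sum_k\E_{\sP_2}\Gamma_k .
\]
In the last sum only the earlier board comes from $\sP_2$. The function $\Gamma_k$ still refers to a round with fresh base labels and no aligned decoys.

By the triangle inequality, $\Gamma_k\le\sum_{s=d_k}^{T-1}\Gamma_{k,s}$. Here $\Gamma_{k,s}$ is the effect of aligning true segment $s+1$ once segments $1,\dots,s$ carry their $\sP_1$ labels. In each of these steps segment $s$ is aligned. We show that $\E_{\sP_2}\Gamma_{k,s}\le5\delta(r)+\bar e$.

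Work in $\sP_2$ after $k-1$ rounds, and put $t=3s-2>3d_{k-1}$. For $u\in E_t$, let
\[
g(u)=\E[\Gamma_{k,s}\mid\cG_t,\ v_t=u],
\]
with $g(u)=0$ if the conditioning event is null. By \eqref{eq:spread} and Lemma~\ref{lem:spread},
\begin{equation}\label{eq:true}
\E\Gamma_{k,s}=\E g(v_t)\le\frac5r\,\E\sum_{u\in E_t}g(u)+\bar e .
\end{equation}

Condition on $W$ and on all layers outside stage $s$. This fixes the true path through depth $t-1$. Layers $t+1$ and $t+2$ restrict to independent uniform bijections $\sigma:E_t\to E_{t+1}$ and $\rho:E_{t+1}\to E_{t+2}$. The three layers of the stage have different colors. So, by item 1 of Lemma~\ref{lem:spread}, $\pi_t$ is independent of $(\sigma,\rho)$ given $Z$. For $k=1$ this is immediate. Therefore the law of $\pi_t$ given $\cG_t$ and $v_t=u$ depends only on $(Z,u)$.

For every pair $(z,u)$, draw a permutation $\pi_t^{z,u}$ from this law, independently of everything else. Choose it arbitrarily if the law is undefined. Let $(M,M')$ be the messages of round $k$, grouped as in Lemma~\ref{lem:decoy}, when the board is $z$ and layer $t$ is $\pi_t^{z,u}$. The true edges in layers up to $t$ carry their prescribed labels, and their positions are fixed by the conditioning.

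Let $\xi_0,\xi_1,\xi_2$ be the labels of $\sigma$, of $\rho$, and of the segments of stage $s+1$ that start in $E_{t+2}$. Fix the permutations $\pi_t^{z,u}$ and all other fresh base labels. We are then in the setting of Proposition~\ref{prop:align} with $N=r$. By convexity of total variation, $g(u)$ is at most the average of $\Delta_u$ over the choices just fixed. Hence $\frac1r\E\sum_ug(u)\le\delta(r)$, and \eqref{eq:true} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:pc}}
\begin{proof}
In $\sP_2$ the guess is $\cG_{t^*}$-measurable, and $t^*>3d_K$. By \eqref{eq:spread} and Lemma~\ref{lem:spread}, it is correct with probability at most $5/r+\bar e$. We may assume $K\ge1$, so that $K+1\le T$. By Lemmas~\ref{lem:decoy} and~\ref{lem:true}, the guess is correct in $\sP_0$ with probability at most
\[
\Big[\frac5r+\bar e+T^2\big(5\delta(r)+\bar e\big)\Big]+T^3r\,\delta(m/2).
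\]
Choose $r=\lceil c_2C^3T^{14}\rceil$ for general protocols, and $r=\lceil c_2CT^4\rceil$ for simple ones, where $c_2\ge1$. In both cases,
\[
\delta(r)\le c_0c_2^{-1/7}T^{-2},\qquad\bar e\le15c_2^{-1}T^{-3}.
\]
So the bracket is at most $1/200$ when $c_2$ is large.

The last term is at most $1/200$, and $r\le m/2$, provided that $m\ge c_3C^3r^7T^{21}$ in the general case, or $m\ge c_3Cr^2T^6$ in the simple case. Since $C=ST$, these thresholds are $O(S^{24}T^{143})$ and $O(S^3T^{17})$. Each follows from $mT\ge c_1(ST^6)^{1/\mu}$ when $c_1$ is large.

Thus every script with $3d_K<t^*$ has success probability at most $0.01$. Adding \eqref{eq:script} proves the theorem.
\end{proof}

\section{Conclusion}
We have shown that bounded memory alone forces Katyusha's rate, up to logarithmic factors for logistic regression and up to a constant for the squared hinge loss. This remains true with exact Hessians, unlimited computation, uniform sampling and reshuffling. Within this model it confirms the hypothesis of \citet{promise}. Any explanation of the fast global convergence of such methods must therefore use properties of the data.

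The result has three limits. First, $S$ and $\kappa/n$ must be small powers of $n$, and we do not know whether the bound persists up to nearly linear memory. Second, methods with a writable table of $n$ entries, such as SAGA, are not covered. Third, the algorithm may not look up examples by index, and our data sets become easy if it can. Removing this last restriction would require time--space lower bounds for general branching programs far beyond those of \citet{bssv}.

\appendix
\section{Proof of Proposition~\ref{prop:align}}\label{app}
\subsection{Notation}
For given $\xi_0$ and $\xi_1$, put $A_0=\{\xi_0=3\}$ and $A_1=\{\xi_1=1\}$. Let $\tilde\Delta_u$ be the change in the law of $(M,M')$ caused by setting $\xi_2(\rho\sigma u)=(2,3,1)$, when only $\xi_2$ is random. Prescribing $\xi_0(u)$ and $\xi_1(\sigma u)$ is the same as conditioning uniform labels on an event of probability $1/9$. Convexity of total variation therefore gives
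\begin{equation}\label{eq:reduce}
\frac1N\sum_u\E\Delta_u\le\frac9N\,\E\sum_{u\in A_0}\one\{\sigma u\in A_1\}\,\tilde\Delta_u .
\end{equation}
On the right, $\xi_0$ and $\xi_1$ are uniform and independent of $(Z,\sigma,\rho)$.

\subsection{One informative message}
We prove the second claim first, and may assume $C\le N$. Condition on $\xi_0$, $\xi_1$, $\rho$ and the restriction of $\sigma$ to the complement of $A_0$. The rest of $\sigma$ is a uniform bijection.

If $M'$ is constant for $z$, then for each $u$ the message $M$ is a function of $\xi_2$ alone. Let $g_z(u,v)$ be the change in its law caused by setting $\xi_2(\rho v)=(2,3,1)$. For the other values of $z$, put $g_z=0$. In both cases $\tilde\Delta_u=g_Z(u,\sigma u)$.

The coordinates of $\xi_2$ are independent, so $\sum_yI(\xi_2(y);M)\le C$. Pinsker's inequality gives $I(\xi_2(\rho v);M)\ge\frac2{27}g_z(u,v)^2$. By Cauchy--Schwarz, $\sum_vg_z(u,v)\le4\sqrt{NC}$. Item 2 of Lemma~\ref{lem:perm} now yields
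\[
\E\sum_{u\in A_0}g_Z(u,\sigma u)\le20\sqrt{NC}+C .
\]
Together with \eqref{eq:reduce}, this proves the second claim.

\subsection{Two messages}
Put $\theta=(C^3/N)^{1/7}$. We may assume $\theta\le1/2$. Let $J=\lceil C/\theta^2\rceil$, so that $J\le2C/\theta^2\le N/4$. Except with probability $2e^{-N/72}$, both $A_0$ and $A_1$ have at least $N/4$ elements.

Fix such labels $\xi_0,\xi_1$. Condition also on $\sigma$ outside $A_0$ and on $\rho$ outside $A_1$. From now on, $\sigma$ and $\rho$ denote the remaining parts, which are independent uniform bijections. The message $M$ does not depend on $\sigma$. The message $M'$ depends on $\rho$ only through $M$.

Let $\chi(y)=\one\{\xi_2(y)=(2,3,1)\}-1/27$. By the variational formula for total variation, there is a test $B(z,u,\sigma,\rho,M,M')\in\{0,1\}$, equal to zero when $\sigma u\notin A_1$, such that
\[
\one\{\sigma u\in A_1\}\,\tilde\Delta_u=27\,\E_{\xi_2}X_u,\qquad X_u:=B\cdot\chi(\rho\sigma u).
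\]
We set $X_u=0$ when $\sigma u\notin A_1$. Fix any set $U\subseteq A_0$ of size $J$. We bound $\sum_{u\in U}\E X_u$ by replacing $Z$, $M$ and $M'$ by constants, in that order. Each replacement uses the fact that a nonnegative function of a message is at most its sum over all possible values of that message.

\paragraph{Removing $Z$.}
Jensen's inequality gives
\begin{equation}\label{eq:z}
\theta\sum_{u\in U}\E X_u\le C+\max_z\ln\mathcal E_z,\qquad
\mathcal E_z:=\E_{\sigma,\rho,\xi_2}\exp\Big(\theta\sum_{u\in U}X_u\Big),
\end{equation}
where $\mathcal E_z$ is evaluated with the constant $z$ in place of $Z$. Fix $z$.

\paragraph{Removing $M$.}
Let $\sigma_1,\dots,\sigma_J$ be independent copies of $\sigma$. Jensen's inequality over $(\rho,\xi_2)$ gives
\[
\mathcal E_z^J\le\E\exp\Big(\theta\sum_{j,u}X_u(\sigma_j,\rho,\xi_2)\Big).
\]
The $J$ messages $M$, one for each $u$, are the same for all $j$. Together they take at most $e^{JC}$ values. So, for some constants substituted for them in both $M'$ and $B$,
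\begin{equation}\label{eq:m}
\mathcal E_z^J\le e^{JC}\,\E_{\sigma_1,\dots,\sigma_J}\mathcal E',\qquad
\mathcal E':=\E_{\rho,\xi_2}\exp\Big(\theta\sum_{j,u}X_u(\sigma_j,\rho,\xi_2)\Big).
\end{equation}

\paragraph{Removing $M'$.}
Fix $\sigma_1,\dots,\sigma_J$. The $J^2$ messages $M'$ are now functions of $\xi_2$ alone. Let $\rho_1,\dots,\rho_J$ be independent copies of $\rho$. Apply Jensen's inequality over $\xi_2$, and substitute constants for these messages. For some choice of constants,
\[
(\mathcal E')^J\le e^{J^2C}\,\E_{\rho_1,\dots,\rho_J}\E_{\xi_2}\exp\Big(\theta\sum_{l,j,u}B_{ujl}\,\chi(\rho_l\sigma_ju)\Big).
\]
The sum is over the triples with $\sigma_ju\in A_1$, and the bits $B_{ujl}$ no longer depend on $\xi_2$.

\paragraph{Counting repetitions.}
Let $R_1$ count the pairs $(u,j)$ with $u\in U$ and $\sigma_ju\in\bigcup_{j'<j}\sigma_{j'}(U)$. Put $V=A_1\cap\bigcup_j\sigma_j(U)$. Let $R_2$ count the pairs $(v,l)$ with $v\in V$ and $\rho_lv\in\bigcup_{l'<l}\rho_{l'}(V)$.

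After we discard at most $JR_1+R_2$ terms of the last sum, the remaining points $\rho_l\sigma_ju$ are distinct. Each discarded term is at most $1$. Each $\chi(y)$ has mean zero and a range of length one. Hoeffding's lemma therefore gives
\[
(\mathcal E')^J\le\exp\big(J^2C+\theta^2J^3/8+\theta JR_1\big)\ \E_{\rho_1,\dots,\rho_J}e^{\theta R_2}.
\]
Apply item 1 of Lemma~\ref{lem:perm} to each copy in turn, given the earlier copies. Take $g=\theta$ on the pairs that would cause a repetition, and $g=0$ elsewhere. There are at most $J^3$ such pairs for each $\sigma_j$, and at most $J^5$ for each $\rho_l$. The domains have size at least $N/4$, so
\[
\E e^{\theta R_1}\le e^{20\theta J^4/N},\qquad\E_{\rho_1,\dots,\rho_J}e^{\theta R_2}\le e^{20\theta J^6/N}.
\]
Thus $\mathcal E'\le\exp(JC+\theta^2J^2/8+\theta R_1+20\theta J^5/N)$. Substituting in \eqref{eq:m} gives
\[
\ln\mathcal E_z\le2C+\theta^2J/8+40\theta J^4/N .
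\]
By \eqref{eq:z} and the choices of $J$ and $\theta$,
\[
\frac1J\sum_{u\in U}\E X_u\le\frac{3C}{\theta J}+\frac\theta8+\frac{40J^3}N\le324\,\theta .
\]
Averaging over $U$ gives the same bound for the average over $A_0$. The right side of \eqref{eq:reduce} is therefore at most $9(27\cdot324\,\theta+2e^{-N/72})$. This is $O(\theta)$, because $\theta\ge N^{-1/7}$. \qed

\end{document}
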